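\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mdframed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vO}{\vec{\Omega}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\Max}{\mathit{MaxStorage}}
\newcommand{\Tot}{\mathit{TotalStorage}}

\begin{document}

\title{Set Agreement Governs the Storage Cost of Shared Memory Emulation with Eventual Failure Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An atomic read-write register can be emulated over crash-prone servers without solving consensus. We show that this stops being true when the servers must store little.

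We consider deterministic emulations of a multi-writer register with $B$-bit values over $N$ servers, of which $f<N/2$ may fail. Channels are reliable, readers may join late, and only the storage of servers is counted. The system is asynchronous, but has an arbitrary eventual failure detector with finitely many outputs. Let $\kappa$ be the least $k$ for which this detector lets the writers solve $k$-set agreement. For a fixed system and growing $B$, we prove three results.
\begin{itemize}
\item In every emulation, even a weakly regular one, some server stores at least $\frac{\kappa+1}{N-f+2\kappa}B-O(1)$ bits. Nothing is assumed about the code or about the structure of the protocols.
\item There is an atomic emulation in which every server stores at most $\frac{\kappa+1}{N-f}B+O(\log B+\log T)$ bits during the first $T$ writes.
\item If $N-f>2(k+1)^2$, then a cost of $\frac{k+1}{N-f}B+o(B)$ bits per server, over any $2^{o(B)}$ writes, is achievable if and only if $k$-set agreement is solvable.
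\end{itemize}
The optimal cost per server is therefore $\kappa+1$ times the Singleton bound, up to a factor of $1+\frac{2\kappa}{N-f}$. Cadambe, Wang and Lynch showed that about twice the Singleton bound is necessary. For $N-f\ge 9$, we find that twice the Singleton bound suffices exactly when consensus is solvable. With $W$ writers and no detector, $\kappa=\min(W,f+1)$, and the optimal total storage is $\Theta(\min(W,f+1)B)$.
\end{abstract}

\section{Introduction}

Attiya, Bar-Noy and Dolev \cite{ABD} showed that an asynchronous message passing system with a correct majority can emulate an atomic register. The same system cannot solve consensus \cite{FLP}. This separation is a main reason to build storage from registers: they need no leader and no timing assumption.

The algorithm of \cite{ABD} keeps a full copy of the value at every server. Erasure codes reduce this cost, but a server must then keep coded symbols of several versions, because it cannot tell which of the writes in progress will complete. In asynchronous algorithms such as \cite{DGL,CLMM,ACDV,ZMBGW}, the worst-case cost grows with the number of concurrent writes or reaches that of replication. Cadambe, Wang and Lynch \cite{CWL} proved that every algorithm must store about two versions. Bounds that grow with concurrency were proved in \cite{CWL} and \cite{SCCK} for restricted classes of algorithms.

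Several erasure-coded storage systems take another route and build on a consensus protocol \cite{RSPaxos,Giza,FastEC}. The existing bounds do not say whether this is a convenience or a necessity. More generally, they do not say which property of a system decides how many versions it must store.

We show that the property is the ability to solve set agreement \cite{Chaudhuri}. We describe the synchrony of a system by an eventual failure detector. If the system can solve $k$-set agreement, then $k+1$ coded versions per server suffice, however many writers compete. Conversely, when there are enough servers, any deterministic emulation that stores this little can be turned into an algorithm for $k$-set agreement. In particular, a register that stores two versions is as hard to implement as consensus.

\section{Summary of Results and Comparisons with Related Work}
\label{sec:summary}

\subsection{Set up}

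There are $N$ servers, at most $f<N/2$ of which fail, and $W$ writers. Values come from $\cV=\{0,1\}^B$. As in \cite{CWL}, the storage cost of a server is the logarithm of its number of states, and clients and channels are not charged. The Singleton bound says that some server needs $B/(N-f)$ bits to protect even a value that never changes. We call this amount one \emph{version}.

An eventual failure detector gives hints to the servers and writers. The hints may be arbitrary for any finite time. Safety and the storage bound must therefore hold in all asynchronous executions, and the detector only helps operations to terminate. Examples are the eventual leader $\Omega$, the eventually perfect detector \cite{CT,CHT}, and the detector that says nothing. For a detector $\cD$, we write $\kappa=\kappa(\cD)$ for the least $k$ such that $\cD$ solves $k$-set agreement among the writers. Section \ref{sec:prelim} has the formal model.

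\subsection{Motivation and Summary - Theorem \ref{thm:lower}}

\textbf{Motivation:} An emulation may code across versions, use any number of phases, let servers gossip, and let writers carry each other's values. It is conceivable that these techniques save space in a system too weak for agreement.

\begin{mdframed}
\textbf{Question 1:} Can a register be emulated with few versions per server in a system that cannot solve consensus, or cannot solve $k$-set agreement?
\end{mdframed}

\noindent\textbf{Summary of Theorem \ref{thm:lower}:} Suppose that every server of a weakly regular emulation stores at most $cB$ bits, where $c<\frac{k+2}{N-f+2k+2}$ and $B$ is large. Then its failure detector solves $k$-set agreement. Thus the cost per server is at least $\frac{\kappa+1}{N-f+2\kappa}B-O(1)$. The proof uses only executions with at most $W+1$ writes and one read.

\subsection{Motivation and Summary - Theorems \ref{thm:upper} and \ref{thm:equiv}}

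\textbf{Motivation:} Consensus can decide which writer may use a buffer, but it does not reveal whether that writer is alive. The other writers cannot wait for it, and if they take the buffer away, they may evict one another forever. An eventual leader does not obviously help. It may be a server, which has no room for a whole value.

\begin{mdframed}
\textbf{Question 2:} Is $k$-set agreement enough to emulate a register with a number of versions that depends only on $k$?
\end{mdframed}

\noindent\textbf{Summary of Theorems \ref{thm:upper} and \ref{thm:equiv}:} Theorem \ref{thm:upper} gives an atomic emulation with $k+1$ versions per server, plus $O(\log B+\log T)$ bits of metadata during the first $T$ writes. The constant in the metadata depends on the number of nodes. When $N-f>2(k+1)^2$, this cost is below the threshold of Theorem \ref{thm:lower}. The two problems are then equivalent, and they have the same weakest eventual failure detector (Theorem \ref{thm:equiv}). Table \ref{tab:examples} lists three instances.

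\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
System & $\kappa$ & Versions per server\\
\hline
Eventual leader & $1$ & $2$\\
No detector; writes must survive $t<W$ writer failures & $\min(t,f)+1$ & $\min(t,f)+2$\\
No detector; any number of writer failures & $\min(W,f+1)$ & $\min(W,f+1)+1$\\
\hline
\end{tabular}
\caption{The optimal cost as $B\to\infty$, up to a factor of $1+\frac{2\kappa}{N-f}$. In every row, reads must terminate even after all the writers have failed.}
\label{tab:examples}
\end{table}

Question 2 of \cite{CWL} asks whether the total storage can be $o(f)B$, independently of concurrency, when $f$ is proportional to $N$. By the last row, no deterministic asynchronous algorithm achieves this. By the first row, an eventual leader brings the total below $4B+o(B)$ for every fixed $W$. The middle row shows that the cost comes from the writer failures to be tolerated, and not from concurrency alone.

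\subsection{Comparison with Prior Work}

\textbf{Storage bounds.} For unrestricted algorithms, reference \cite{CWL} proves a bound of $\frac{2}{N-f+2}B-o(B)$ per server. This is the case $k=0$ of Theorem \ref{thm:lower}. For $\nu$ concurrent writes it also proves $\frac{\nu^*}{N-f+\nu^*-1}B-o(B)$, where $\nu^*=\min(\nu,f+1)$, if writers treat values as black boxes and send them in one phase. Spiegelman, Cassuto, Chockler and Keidar \cite{SCCK} prove a total of $\Omega(\min(f,\nu)B)$ if every stored block comes from a single write. Corollary \ref{cor:async} needs neither restriction. It also identifies $\nu^*$ as the least $k$ for which the asynchronous system solves $k$-set agreement.

The bounds of \cite{BKS,WY} concern the space needed to keep readers wait-free over passive base objects. They do not apply to our model, in which a writer may keep serving readers after its write has returned. Among upper bounds, \cite{CLMM} stores one symbol for each concurrent write and one more, and \cite{ZMBGW} stores $B/\lceil (N-2f)/\nu\rceil$ bits per server when concurrency is bounded by $\nu$. Both neglect metadata, which we count. None of these works relates storage to agreement.

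\textbf{Failure detectors.} The weakest detector for consensus is $\Omega$ \cite{CHT}. For $k$-set agreement in shared memory it is $\neg\Omega_k$, which is equivalent to the vector $\vO_k$ of $k$ leaders \cite{Zielinski,GK}. Gafni and Kuznetsov \cite{GK} and Delporte-Gallet et al.\ \cite{DFGK} extract this detector from solutions of other hard tasks. Those theorems concern input-output specifications. The specification of a register can be met with no detector, and the hardness here comes only from the size of the server states.

\textbf{Borrowed techniques.} Counting server states at adjacent points of an execution, after emptying the channels, is due to \cite{CWL}, following \cite{WC}. We use the simulation of Borowsky and Gafni \cite{BG,BGLR}. Our extraction of leaders adapts the local simulation of \cite{CHT} and the nested sets of simulators of \cite{Zielinski,GK,DFGK}. Our algorithm runs $k$ agreement sequences in parallel \cite{Zielinski,GG}, separates data from metadata \cite{FL,ACDV}, and relies on reliable channels to use a code of dimension $N-f$ \cite{CLMM}. The main new steps are the reduction from set agreement in Lemma \ref{lem:nodecisive} and the eviction rule in Section \ref{sec:algorithm}.

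\section{Preliminaries}
\label{sec:prelim}

The nodes are the servers $1,\dots,N$, a set of $W\ge1$ writers, and a finite non-empty set of readers. Writers and readers are \emph{clients}. Servers and writers are \emph{members}, and $\Pi$ is the set of members. At most $f<N/2$ servers and any number of clients may fail by crashing. A node that never fails is \emph{correct}. Every server is linked to every other node by reliable FIFO channels. A message to a correct node is delivered even if its sender later fails.

Nodes are deterministic automata. An \emph{invocation} at a client, or the \emph{delivery} of a message, only changes the state of the node. In a \emph{local step}, a node changes its state and may send one message or issue one response. As in the I/O automata of \cite{CWL}, a node cannot refuse a message, and may receive many messages between two local steps. A reader \emph{joins} at its first invocation. Until then it takes no steps, and messages sent to it are discarded. Appendix \ref{app:model} discusses these assumptions.

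An infinite execution is \emph{fair} if all correct members, and all correct readers that have joined, take infinitely many local steps and receive all the messages placed in their channels.

\begin{definition}[Eventual failure detector]
\label{def:detector}
A detector $\cD$ has a finite set $\Sigma$ of answers. To each set $C\subseteq\Pi$ containing at least $N-f$ servers, it assigns a set $\cD(C)$ of functions $h$ that map every $q\in C$ to a non-empty set $h(q)\subseteq\Sigma$. We require $\cD(C)\neq\emptyset$ when $C=\Pi$, and when $C$ consists of exactly $N-f$ servers.

In each local step a member is given an answer, on which the step may depend. A fair execution whose set of correct members is $C$ is \emph{legal} if, for some $h\in\cD(C)$, all but finitely many of the answers given to each $q\in C$ lie in $h(q)$.
\end{definition}

This is essentially the class studied in \cite{Zielinski07}. For example, the answers of $\Omega$ are members, and $\Omega(C)$ consists of the constant functions $q\mapsto\{p\}$ with $p\in C$. An empty $\cD(C)$ means that termination is not required when $C$ is the set of correct members.

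\emph{Safety Properties:} Safety must hold in every execution. Our algorithm is atomic \cite{HW}. Our lower bound assumes only weak regularity \cite{SWPL}, which atomicity implies, and uses only the following consequence of it.
\begin{itemize}
\item[(R)] If a write $\pi$ completes before a read is invoked, then the read returns the value of a write that has been invoked and that did not complete before $\pi$ was invoked.
\end{itemize}

\emph{Liveness Properties:} In every legal execution, every operation of a correct client terminates.

\subsection*{Storage Cost Definition}

Let $\cS_s^T$ be the set of states taken by server $s$ in executions of algorithm $A$ with at most $T$ writes. We define
$$\Max_T(A)=\max_s\log_2|\cS_s^T|,\qquad \Tot_T(A)=\sum_s\log_2|\cS_s^T|.$$
The costs of \cite{CWL} are the case $T=\infty$, so our lower bounds apply to them. A finite $T$ lets us account for tags that grow with the number of writes. In asymptotic notation the nodes and the detector are fixed, and additive terms may depend on them.

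\subsection*{Set Agreement and Leaders}

In \emph{$k$-set agreement}, each writer may be invoked once with an integer input, and responds with a decision. In every execution there are at most $k$ distinct decisions, and each is an input that has been given. In every legal execution, every correct writer that is invoked decides. Storage is unlimited, and readers take no part. Consensus is the case $k=1$. We let $\kappa(\cD)$ be the least $k\ge 1$ for which some algorithm solves $k$-set agreement with $\cD$.

We say that $\cD$ \emph{implements $\vO_k$} if an algorithm using $\cD$ maintains a vector in $\Pi^k$ at every member, with the following property. In every legal execution with a correct writer, there are a position $j$ and a correct member that is eventually always the $j$th entry at every correct member.

\begin{lemma}
\label{lem:leaders}
For $k\ge1$, a detector solves $k$-set agreement if and only if it implements $\vO_k$. In that case it has an implementation of $\vO_k$ in which servers store $O(1)$ bits.
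\end{lemma}

This adapts the results of \cite{Zielinski,GK} to our model, and Appendix \ref{app:leaders} proves it. A fixed list of $f+1$ servers implements $\vO_{f+1}$, so $\kappa(\cD)\le f+1$. We also use the impossibility of wait-free set agreement.

\begin{fact}[\cite{BG,HS,SZ}]
\label{fact:set}
For $m\ge2$, there is no wait-free protocol for $m$ processes sharing an atomic snapshot memory in which each process outputs the name of a process that has taken a step, and at most $m-1$ distinct names are output in every execution.
\end{fact}

Finally, clients can talk to each other at almost no cost to the servers.

\begin{lemma}
\label{lem:streams}
With $O(1)$ bits per server, every client $p$ can send a stream of bits to every client $q$. The client $q$ receives a prefix of the stream. It receives every bit if both clients are correct and, in case $q$ is a reader, $q$ has joined.
\end{lemma}

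\begin{proof}
Each server has a one-bit buffer for the pair $(p,q)$. The client $q$ keeps one request outstanding at each server. A server that holds both a bit and a request forwards the bit and then asks $p$ for the next one. Each correct server thus relays the whole stream, and $q$ uses the longest prefix it has received.
\end{proof}

\section{Storage Cost Lower Bound: Small Storage Yields Set Agreement}
\label{sec:lower}

\subsection{Statement of Theorem \ref{thm:lower}}

\begin{theorem}
\label{thm:lower}
Let $A$ be a weakly regular emulation that uses an eventual failure detector $\cD$, and write $\cS_s=\cS_s^{W+1}$. Suppose that, for some integer $k\ge0$ and some set $\cN$ of $N-f$ servers,
\begin{equation}
\label{eq:small}
\sum_{s\in\cN}\log_2|\cS_s|+2(k+1)\max_{s\in\cN}\log_2|\cS_s|<\log_2\binom{|\cV|}{k+2}-2(k+1)\log_2(N-f).
\end{equation}
Then $k\ge1$ and $\cD$ implements $\vO_k$. Hence $\cD$ solves $k$-set agreement.
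\end{theorem}

\begin{corollary}
\label{cor:lower}
Let $A$ be a weakly regular emulation that uses an eventual failure detector $\cD$, let $\kappa=\kappa(\cD)$, and let $T\ge W+1$. Then
$$\Max_T(A)\ge\frac{\kappa+1}{N-f+2\kappa}B-O(1),\qquad \Tot_T(A)\ge\frac{\kappa+1}{3}B-O(1).$$
If $f\ge2\kappa$, then $\Tot_T(A)\ge\frac{(\kappa+1)N}{N-f+2\kappa}B-O(1)$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
We may assume that all the sets $\cS_s$ are finite. Let $\cN$ consist of the $N-f$ servers with the smallest sets. Let $a$ and $m$ be the sum and the maximum of $\log_2|\cS_s|$ over $\cN$. Inequality (\ref{eq:small}) must fail for $k=\kappa-1$, so
$$a+2\kappa m\ge(\kappa+1)B-O(1).$$
Since $m\le a\le(N-f)m$, the first bound follows. The total cost is at least $a+fm$, and the ratio $(a+fm)/(a+2\kappa m)$ is monotone in $a/m$. If $f\ge2\kappa$, it is least at $a=(N-f)m$, where it equals $N/(N-f+2\kappa)\ge1$. Otherwise it is least at $a=m$, where it equals $(f+1)/(2\kappa+1)$. This is at least $1/3$ because $\kappa\le f+1$.
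\end{proof}

\subsection{Informal Proof Sketch of Theorem \ref{thm:lower}}

Color each point of an execution by the value that a new reader would obtain if only the servers in $\cN$ survived. The argument of \cite{CWL} finds two adjacent points of different colors. We use $k+2$ consecutive points. Few servers change across such a window, so (\ref{eq:small}) gives values $x_0,\dots,x_{k+1}$ that never all appear in one window.

We write $x_0$, and let $k+1$ simulators continue the execution, simulator $i$ offering $x_i$ to the writers. Suppose that they could always bring some write to completion. Add a process $0$ that only tells them to stop, and let every process output the color of the last point it sees. At most $k+1$ simulated events take effect after the stop, so all outputs come from one window. Also, $x_0$ can be output only if process $0$ takes part. This contradicts Fact \ref{fact:set}.

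So the simulators can be scheduled to prevent every write from completing. By the liveness of $A$, such a schedule must starve a correct member. Only a stopped simulator can starve a member, and at most $k$ simulators stop. The real writers search for such schedules locally, and take the members at which the simulators stop as their $k$ leaders.

\subsection{Formal Proof of Theorem \ref{thm:lower}}

\subsubsection{The Simulation}
\label{sec:simulation}

In this subsection, $A$ is any algorithm in which writers are invoked with inputs and later respond. Fix inputs $x_1,\dots,x_{k+1}$ and a finite execution $\alpha_0$ of $A$, at whose end no node has failed, no reader has joined and no invocation is pending. The \emph{simulators} $1,\dots,k+1$ are auxiliary processes, distinct from the nodes. They share an atomic snapshot memory to which they only append.

For each member $q$ and each $j\ge1$, the simulators run an \emph{agreement} $(q,j)$ on the $j$th event of $q$ after $\alpha_0$. A \emph{script} is a finite or infinite sequence of pairs in $\Pi\times\Sigma$, called \emph{slots}. Simulator $i$ goes through the script in order, and takes exactly four steps on a slot $(q,d)$.
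\begin{enumerate}
\item It takes a snapshot and finds the least $j$ such that $(q,j)$ is unresolved. If it has already proposed to $(q,j)$, its next three steps do nothing.
\item It writes the proposal $(i,d,M)$ for $(q,j)$. Here $M$ lists all messages in transit to $q$ in the configuration of $A$ shown by the snapshot, channel by channel in a fixed order.
\item It takes a snapshot, and lets $E_i$ be the set of simulators that have proposed to $(q,j)$.
\item It writes $E_i$ for $(q,j)$.
\end{enumerate}
An agreement is \emph{resolved} if, for some $i$, the set $E_i$ has been written and so has $E_{i'}$ for every $i'\in E_i$. Its \emph{outcome} is the proposal of the least simulator in the smallest written set. An outcome $(i,d,M)$ defines the following \emph{event} of $q$. If $q$ is a writer and $j=1$, it is invoked with $x_i$. Next the messages in $M$ are delivered. Finally $q$ takes one local step with answer $d$.

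\begin{lemma}
\label{lem:simulation}
\begin{enumerate}[(a)]
\item A resolved agreement stays resolved and keeps its outcome. An agreement becomes resolved only when a set is written for it. It is resolved whenever it has a proposal and all its proposers have written their sets.
\item The events, in the order in which they are resolved, extend $\alpha_0$ to an execution of $A$. The memory determines the configuration reached and the responses issued.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets of one agreement are totally ordered by inclusion, and $i\in E_i$. Suppose that $E_i$ witnesses resolution. A set written later belongs to some $i'\notin E_i$. It contains $i'$, so it properly contains $E_i$. Hence the smallest written set does not change. The other statements follow from the definition.

(b) We use induction on the order of resolution. The outcome of $(q,j)$ was computed from a snapshot in which $(q,1),\dots,(q,j-1)$ were resolved and $(q,j)$ was not. No later agreement of $q$ receives a proposal before $(q,j)$ is resolved. So $q$ has had no event since that snapshot, and the messages in $M$ are still at the heads of its channels. The state, messages and responses of each member are determined by the outcomes of its own agreements.
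\end{proof}

We call the memory \emph{done} if some writer has responded after $\alpha_0$ in the simulated execution. A memory that is done stays done. A \emph{schedule} is a sequence of simulator names, giving the order of their steps. It \emph{fits} a finite script $\tau$ if no name occurs more than $4|\tau|$ times. Its effect is then the same under every extension of $\tau$.

\begin{definition}
\label{def:closes}
Let $\sigma$ fit the finite script $\tau$, and let $I$ be a non-empty set of simulators. Consider all schedules that fit $\tau$, extend $\sigma$ by steps of $I$ only, and contain $4|\tau|$ steps of some simulator in $I$. If the memory is done after each of them, we say that $\tau$ \emph{closes} $(\sigma,I)$. A script is \emph{decisive} if it closes $(\epsilon,\{1,\dots,k+1\})$, where $\epsilon$ is the empty sequence.
\end{definition}

\subsubsection{Small Storage Rules Out Decisive Scripts}

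Now let $A$ and $\cN$ be as in Theorem \ref{thm:lower}. Let $\alpha$ be a finite execution with at most $W+1$ writes, no failures and no reader. Extend it as follows. All members outside $\cN$ fail. Then all messages in transit to $\cN$ are delivered, channel by channel in a fixed order, with no local steps in between. Let $\vec S(\alpha)\in\prod_{s\in\cN}\cS_s$ be the resulting vector of states.

\begin{lemma}
\label{lem:decode}
\begin{enumerate}[(a)]
\item There is a function $\dec:\prod_{s\in\cN}\cS_s\to\cV$ such that every such $\alpha$ has an extension, with no further writes, in which a read is invoked and returns $\dec(\vec S(\alpha))$.
\item If $\alpha'$ extends $\alpha$ by one event, then $\vec S(\alpha)$ and $\vec S(\alpha')$ differ in at most two coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a reader, a function $h\in\cD(\cN)$, and answers $d_s\in h(s)$. After the deliveries above, invoke a read. Let the reader and the servers in $\cN$ take local steps in a fixed cyclic order, with $s$ always given the answer $d_s$. Deliver messages among these nodes at once. This execution is legal, so the read returns. When the read began, the reader was in its initial state and all channels into these nodes were empty. The returned value therefore depends only on $\vec S(\alpha)$. Define $\dec$ arbitrarily on all other vectors.

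(b) The coordinate of $s$ depends only on the state of $s$ and on its incoming channels. An event changes these only for the member that acts and for the recipient of the one message it may send.
\end{proof}

A \emph{window} is a sequence of $k+2$ vectors of $\prod_{s\in\cN}\cS_s$ in which consecutive vectors differ in at most two coordinates. The number of windows is at most
$$\prod_{s\in\cN}|\cS_s|\cdot\Big((N-f)\max_{s\in\cN}|\cS_s|\Big)^{2(k+1)},$$
which by (\ref{eq:small}) is less than $\binom{|\cV|}{k+2}$. We can therefore fix distinct values $x_0,\dots,x_{k+1}$ such that
\begin{equation}
\label{eq:window}
\text{no window is mapped by $\dec$ onto $\{x_0,\dots,x_{k+1}\}$.}
\end{equation}
Since $\cD(\Pi)\neq\emptyset$, there is a legal execution without failures whose only operation is a write of $x_0$. Let $\alpha_0$ be its prefix up to the completion of that write. We apply the simulation to this $\alpha_0$, where an invocation with $x_i$ is a write of $x_i$. Every simulated execution has at most $W+1$ writes.

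\begin{lemma}
\label{lem:nodecisive}
With these choices, no script is decisive.
\end{lemma}

\begin{proof}
Suppose that $\tau$ is decisive. We give a wait-free protocol for processes $0,1,\dots,k+1$, each of which has a flag in the snapshot memory.
\begin{itemize}
\item Process $0$ raises its flag and stops.
\item Process $i\ge1$ acts as simulator $i$ on $\tau$. It stops if the first snapshot of a slot shows a raised flag. If it reaches the end of $\tau$, it raises its flag and stops.
\item After stopping, every process takes a final snapshot. If $\alpha$ is the simulated execution at that moment, the process outputs the index $i$ for which $\dec(\vec S(\alpha))=x_i$.
\end{itemize}
By Lemma \ref{lem:simulation}(b), the snapshot determines $\vec S(\alpha)$. By Lemma \ref{lem:decode}(a) and property (R), the value $\dec(\vec S(\alpha))$ belongs to a write invoked in $\alpha$. So the output is well defined.

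We check that every output names a process that has taken a step. If the output is $i\ge1$, a write of $x_i$ was invoked, so simulator $i$ made a proposal. If the output is $0$, then (R) shows that no write has completed after $\alpha_0$, and the memory is not done. Some flag is raised before every final snapshot. Had the first flag been raised by a simulator, the memory would have been done, because $\tau$ is decisive. So process $0$ raised it.

After the first flag is raised, each simulator writes at most one more set. By Lemma \ref{lem:simulation}(a), at most $k+1$ further events are resolved. All final snapshots thus show executions among at most $k+2$ prefixes, each extending the previous one by one event. By Lemma \ref{lem:decode}(b), their vectors lie in one window. By (\ref{eq:window}), at most $k+1$ distinct names are output. This contradicts Fact \ref{fact:set} with $m=k+2$.
\end{proof}

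\subsubsection{Extracting Leaders}

We return to the general setting of Section \ref{sec:simulation}.

\begin{lemma}
\label{lem:extract}
Suppose that every invocation at a correct writer gets a response in every legal execution of $A$, and that no script is decisive. Then $k\ge1$, and $\cD$ implements $\vO_k$ with $O(1)$ bits per server.
\end{lemma}

\begin{proof}
\emph{Sampling the detector.} Every member repeatedly reports its current answer to each writer. Writers reach one another by Lemma \ref{lem:streams}. Each writer has a counter for every pair $(q,d)\in\Pi\times\Sigma$, which it increments when $q$ reports $d$. Writers also repeatedly send each other their counters, and raise their own to any larger values they receive.

Fix a legal execution of this protocol with a correct writer. One exists, since $\cD(\Pi)\ne\emptyset$. Let $C$ be its set of correct members, and let $h\in\cD(C)$ witness that it is legal. At all correct writers, the counter of $(q,d)$ increases to the same limit $n(q,d)\in\mathbb{N}\cup\{\infty\}$. No counter exceeds the total number of reports of its pair. Hence $n(q,d)=\infty$ implies $q\in C$ and $d\in h(q)$. Since $\Sigma$ is finite, every $q\in C$ has an answer $d_q$ with $n(q,d_q)=\infty$. Call a finite script \emph{admissible} if it contains each pair $(q,d)$ at most $n(q,d)$ times.

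\emph{Conditions.} A \emph{condition} is a triple $(\tau,\sigma,I)$, where $\sigma$ fits the finite script $\tau$ and $I$ is a non-empty set of simulators. It is \emph{open} if $\tau$ is admissible and no admissible extension of $\tau$, including $\tau$ itself, closes $(\sigma,I)$. The condition $c_0=(\epsilon,\epsilon,\{1,\dots,k+1\})$ is open by hypothesis.

A \emph{child} of $(\tau,\sigma,I)$ is a condition $(\tau',\sigma',I\setminus\{i\})$ such that $i\in I$, the script $\tau'$ extends $\tau$, and $\sigma'$ extends $\sigma$ by steps of $I$. The \emph{label} of the child is the member named in the slot where simulator $i$ takes its last step in $\sigma'$. If it takes no step, the label is server $1$.

\begin{claim}
\label{claim:child}
Let $c_0,\dots,c_r$ be open conditions, each a child of the previous one, such that none of the $r$ labels is in $C$. Then $c_r$ has an open child.
\end{claim}

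\emph{Proof of Claim \ref{claim:child}.} Let $c_r=(\tau,\sigma,I)$, and suppose that it has no open child. List all pairs $(\sigma',i)$ such that $\sigma'$ is a finite extension of $\sigma$ by steps of $I$, $i\in I$, and $I\setminus\{i\}\ne\emptyset$. The list is countable, and it is empty if $|I|=1$.

We extend $\tau$ in infinitely many stages, keeping it admissible. In stage $u$, we append the slot $(q,d_q)$ for every $q\in C$. If the list has a $u$th pair $(\sigma',i)$, we append further such slots until $\sigma'$ fits. The current script then forms a child of $c_r$ together with $\sigma'$ and $I\setminus\{i\}$. This child is not open, so we can pass to an admissible extension that closes $(\sigma',I\setminus\{i\})$. Let $\tau_\infty$ be the limit script.

Under $\tau_\infty$, consider the finite extensions of $\sigma$ by steps of $I$ after which the memory is not done. They form a finitely branching tree. The tree is infinite, because $c_r$ is open and so no prefix of $\tau_\infty$ extending $\tau$ closes $(\sigma,I)$. By K\"onig's lemma, there is an infinite extension $\sigma_\infty$ along which the memory is never done.

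Suppose that some $i\in I$ takes finitely many steps in $\sigma_\infty$. Then, for a listed pair $(\sigma',i)$, the schedule $\sigma_\infty$ extends $\sigma'$ by steps of $I\setminus\{i\}$. A prefix $\tau'$ of $\tau_\infty$ closes $(\sigma',I\setminus\{i\})$. At the first point from $\sigma'$ on at which a simulator in $I\setminus\{i\}$ has taken $4|\tau'|$ steps, the memory is done. This is a contradiction, so every simulator in $I$ takes infinitely many steps.

We show that the simulated execution is legal, with $C$ as its set of correct members. Let $q\in C$, and suppose that $(q,j)$ is the first agreement of $q$ that is never resolved. Every simulator in $I$ meets infinitely many slots of $q$, so it proposes to $(q,j)$ and writes its set. A simulator outside $I$ either took no step or stopped in a slot of a member outside $C$. If it proposed to $(q,j)$, it therefore also wrote its set. By Lemma \ref{lem:simulation}(a), the agreement is resolved after all. So $q$ has infinitely many events.

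Every message sent to $q$ is delivered, because all but finitely many events of $q$ are proposed from snapshots taken after it was sent. Each slot gives rise to at most $k+1$ events, so a pair $(q,d)$ with $n(q,d)<\infty$ is used finitely often. Hence the members outside $C$ have finitely many events, and we let them fail afterwards. For the same reason, all but finitely many answers of each $q\in C$ lie in $h(q)$.

The simulated execution is thus legal, and a correct writer is invoked in it after $\alpha_0$. That writer responds, and the memory becomes done. This contradiction proves the claim.

\emph{Proof of Lemma \ref{lem:extract} continued.} Fix an enumeration of all conditions, known to every writer. Let $c_j$ be the first open child of $c_{j-1}$, for as long as one exists. This chain ends after at most $k$ children, since each child has one simulator fewer than its parent. By Claim \ref{claim:child}, some $c_j$ has its label in $C$. In particular $k\ge1$.

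Each writer repeatedly computes this chain with its current counters in place of the limits $n(q,d)$. The search is finite. The writer uses the labels as its vector, and fills any remaining positions arbitrarily. An open condition appears open from some time on. A condition that is not open either has an inadmissible script or is closed by an admissible one, so from some time on it does not appear open. Only finitely many conditions precede $c_j$ in the enumeration. By induction on $j$, every correct writer eventually always computes $c_j$.

Writers repeatedly send their vectors to the servers, and a server keeps the last vector it received. If the label of $c_j$ is in $C$, only finitely many of these messages have a different $j$th entry. So all correct members converge on this label in position $j$. A server holds only one vector, its buffers for streams, and its position in the cycle of reports.
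\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

Lemma \ref{lem:nodecisive} and the liveness of $A$ give the hypotheses of Lemma \ref{lem:extract}. So $k\ge1$ and $\cD$ implements $\vO_k$. By Lemma \ref{lem:leaders}, it solves $k$-set agreement. \qed

\medskip
If servers do not gossip, an event changes at most one coordinate of $\vec S$. Both occurrences of $2(k+1)$ in (\ref{eq:small}) can then be replaced by $k+1$. For $k=0$ this recovers the bound $\frac{2}{N-f+1}B-O(1)$ of \cite{CWL}.

\section{Storage Cost Upper Bound: Set Agreement Yields Small Storage}
\label{sec:upper}

\subsection{Statement of Theorem \ref{thm:upper}}

\begin{theorem}
\label{thm:upper}
Let $\cD$ be an eventual failure detector that solves $k$-set agreement. For every $B\ge2$ there is an atomic multi-writer multi-reader emulation $A$ using $\cD$ such that, for every finite $T\ge2$,
$$\Max_T(A)\le\frac{k+1}{N-f}B+O(\log B+\log T).$$
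Its reads terminate in all fair executions, whether or not they are legal.
\end{theorem}

\subsection{Informal Proof Sketch of Theorem \ref{thm:upper}}

The members run $k$ sequences of agreements, which we call \emph{lanes}. At least one lane has a stable leader and makes progress. At any time each lane has one candidate write. A server keeps one coded symbol for each lane and one for the current value of the register.

A writer advances a lane by making its own write the candidate. If it knows the value of the previous candidate, it must first send out that value's symbols and commit it. Otherwise it evicts the previous candidate, but in doing so it learns one more bit of the evicted value. After $B$ evictions by one writer, that writer knows the whole value and can no longer evict it. This rule prevents endless eviction without telling anyone which writers are alive. It also bounds the number of agreements, which keeps the metadata small however long the detector misbehaves.

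\subsection{Formal Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:leaders}, the members can maintain $\vO_k$ with $O(1)$ bits per server. Each node runs this protocol and the tasks below in turn.

\subsubsection{Metadata and Lanes}
\label{sec:lanes}

\begin{lemma}
\label{lem:memory}
Without a detector, the members can emulate an atomic snapshot memory with any fixed number of multi-writer components. Operations of correct members terminate in all fair executions. While only values of at most $b$ bits have been written, every server stores $O(b)$ bits.
\end{lemma}

\begin{proof}
The bounded emulation of \cite{ABD} provides wait-free atomic single-writer registers in a complete network of processors, if a majority are correct and the links between correct processors are reliable. Each processor and each message holds a bounded number of control bits and register values. Each link carries a bounded number of messages at a time, so bounded input buffers suffice.

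Let every server host $W+1$ processors and every writer one. Link the writers by Lemma \ref{lem:streams}. At most $f(W+1)+W$ processors fail and at least $(f+1)(W+1)$ are correct, so the emulation applies. Bounded wait-free constructions give multi-writer registers from single-writer ones \cite{LTV}, and a multi-writer snapshot memory from those \cite{AADGMS}. Each uses a bounded number of control bits and copies of written values.
\end{proof}

We regard operations on this memory as instantaneous. Let $n=N+W$. Lane $j\in\{1,\dots,k\}$ handles \emph{records}, each carrying an integer \emph{epoch}. It has the following components:
\begin{itemize}
\item $\mathit{Pub}_j[q]$ for each member $q$, initially a common record of epoch $0$;
\item $\mathit{Prop}_j[p]$ for each writer $p$, initially empty;
\item an array $X_j$ of $2n+1$ entries, initially empty.
\end{itemize}
A record is \emph{published} once it appears in $\mathit{Pub}_j$. The \emph{current} record is the one in $\mathit{Pub}_j$ with the highest epoch. A writer $p$ that has seen a current record of epoch $e$ may \emph{propose} a record of epoch $e+1$ by writing it to $\mathit{Prop}_j[p]$. Its successive proposals in a lane have strictly increasing epochs.

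While a member $q$ is the $j$th entry of its own leader vector, it repeats the following round. Filling an array with one value is a standard method of obstruction-free agreement; see, for example, \cite{BRS}.
\begin{enumerate}
\item Take a snapshot. If the current epoch of lane $j$ is $e$, call the records of epoch $e+1$ \emph{fresh}.
\item If all entries of $X_j$ hold the same fresh record, write it to $\mathit{Pub}_j[q]$.
\item Otherwise, let $r$ be the fresh record held by at least $n+1$ entries of $X_j$. If there is none, let $r$ be the fresh proposal of the least writer that has one. If $r$ exists, write it to the first entry of $X_j$ that did not hold it.
\end{enumerate}

\begin{lemma}
\label{lem:lanes}
\begin{enumerate}[(a)]
\item In each lane the current epoch never decreases, and at most one record of each epoch is published. Every published record of positive epoch is a proposal.
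\item Suppose that position $j$ of the leader vectors stabilizes on a correct member. If a record of epoch $e+1$ is proposed in lane $j$, then a record of epoch $e+1$ is eventually published there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each member publishes increasing epochs, so the current epoch never decreases. Only proposals enter $X_j$. Consider the first snapshot that shows current epoch $e$ and one fresh record $r$ in all of $X_j$. At that moment at most $n$ writes to $X_j$ are pending from earlier snapshots. We claim that $r$ occupies at least $n+1$ entries for as long as the current epoch is $e$. Indeed, by induction, every write to $X_j$ in this period that follows a later snapshot is a write of $r$. A record of epoch $e+1$ is published only after a snapshot in this period shows it in all entries. So it equals $r$.

(b) Suppose that the current epoch stays $e$ forever. Eventually $\mathit{Prop}_j$ stops changing and contains a fresh record, and only the leader writes to $X_j$. From then on the leader writes the same proposal until some fresh record occupies $n+1$ entries. It then fills the array with that record and publishes it, a contradiction.
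\end{proof}

\subsubsection{The Algorithm}
\label{sec:algorithm}

Let $\Phi_1(v),\dots,\Phi_N(v)$ be the symbols of a Reed-Solomon code in which any $N-f$ symbols determine $v$. Each symbol has $B/(N-f)+O(1)$ bits. A \emph{tag} is a pair $(z,p)$ of a positive integer and a writer, called its \emph{owner}. Tags are ordered lexicographically. The initial value has a least tag $t_0$, with integer part $0$. We write $\val(t)$ for the value with tag $t$.

A record is a tuple $(e,t,\ell,K,\beta)$ with the following meaning.
\begin{itemize}
\item $e$ is the epoch, $t$ is the \emph{candidate} tag, and $\ell$ is the highest tag committed in the lane.
\item $K$ is a table indexed by ordered pairs of writers. An entry $K[q,p]=(t',i)$, where $p$ owns $t'$, says that $q$ knows the first $i$ bits of $\val(t')$. For a tag $t'$ with owner $p$, let $\cnt(K,q,t')=i$ if $K[q,p]=(t',i)$, and let it be $0$ if the entry is empty or holds another tag.
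\item For each writer $q$ other than the owner of $t$, $\beta[q]$ is bit number $\cnt(K,q,t)+1$ of $\val(t)$, provided that $\cnt(K,q,t)<B$.
\end{itemize}
The initial record has no candidate, an empty table, and $\ell=t_0$. Let $G$ be the largest $\ell$ among the current records of the $k$ lanes. Any snapshot reveals $G$.

\begin{mdframed}
\textbf{Write of $v$ by writer $q$.}
\begin{enumerate}
\item Take a snapshot, and let $z$ be the integer part of $G$. Set $t_q=(z+1,q)$. Append $(t_q,v)$ to the streams from $q$ to all readers. The streams run in the background.
\item Take a snapshot. If $G\ge t_q$, return.
\item For each lane $j$, let $(e,t,\ell,K,\beta)$ be its current record in this snapshot. Unless $q$ has already proposed epoch $e+1$ in lane $j$, set $\ell'=\ell$ and $K'=K$, and do the following.
\begin{enumerate}[(a)]
\item \emph{Commit.} If $e\ge1$, and $q$ owns $t$ or $\cnt(K,q,t)=B$, send $(j,e,t,\ell,\Phi_s(\val(t)))$ to every server $s$. Then set $\ell'=\max(\ell,t)$.
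\item \emph{Evict.} If $e\ge1$ and (a) does not apply, let $i=\cnt(K,q,t)+1$ and let $p$ own $t$. Remember $\beta[q]$ as bit $i$ of $\val(t)$, and set $K'[q,p]=(t,i)$.
\item Compute $\beta'$ from $K'$ and $v$, and propose $(e+1,t_q,\ell',K',\beta')$ in lane $j$.
\end{enumerate}
\item Go to step 2.
\end{enumerate}
\textbf{Server $s$.} The server has a tag $g$, initially $t_0$, and initially holds the symbol $\Phi_s(\val(t_0))$. It stores each symbol with its tag and, for a received symbol, its lane and epoch.
\begin{enumerate}
\item On delivery of $(j,e,t,\ell,y)$, set $g=\max(g,\ell)$. Among $y$ and the stored symbols, keep the one of highest epoch in each lane, and one with tag $g$ if there is one. Discard the others.
\item After a query from a reader arrives, take a snapshot. Reply with its value of $G$ and the symbols now stored.
\end{enumerate}
\textbf{Read.} Query every server repeatedly, with one query outstanding per server. Ignore replies to queries sent before this read began. Let $g^-$ and $g^+$ be the least and greatest values of $G$ reported so far. Return $\val(t)$ as soon as some tag $t$ with $g^-\le t\le g^+$ has symbols from $N-f$ servers, or has arrived with its value on a stream.
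\end{mdframed}

Writers remember their own values. We say that the candidate of epoch $e$ is \emph{committed} or \emph{evicted} according to the action that produced the published record of epoch $e+1$.

\subsubsection{Properties of the Algorithm}

By Lemma \ref{lem:lanes}(a), each published record of positive epoch was computed from the published record of the previous epoch. So $\ell$ never decreases along a lane, and $G$ never decreases. The tags of one writer increase, because its next write sees $G\ge t_q$. Hence distinct writes have distinct tags.

An entry $K[q,p]$ is changed only by a proposal of $q$, made after $q$ has remembered the next bit. By induction on the epoch, every published table is truthful. So a writer that performs step 3(a) does know $\val(t)$, and all symbols with tag $t$ encode $\val(t)$.

\begin{lemma}
\label{lem:epochs}
In an execution with at most $T$ writes, no published epoch exceeds $T((W-1)B+2)$.
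\end{lemma}

\begin{proof}
Fix a lane and a tag $t$ with owner $p$. The candidates owned by $p$ are non-decreasing along the lane. So no other tag of $p$ is a candidate between two epochs with candidate $t$, and the counts of $t$ are not reset in between. Every eviction of $t$ increases $\cnt(K,q,t)$ for some $q\ne p$, and no count exceeds $B$. Thus $t$ is evicted at most $(W-1)B$ times.

The tag $t$ is proposed only from a record with $\ell<t$, by step 2. If it is committed as the candidate of epoch $e$, then all records from epoch $e+1$ on have $\ell\ge t$. It is then not the candidate of any epoch after $e+1$. So each tag is the candidate of at most $(W-1)B+2$ epochs.
\end{proof}

\begin{lemma}
\label{lem:available}
If $G$ has a final value $t^*$ in a fair execution, then every correct server eventually always holds a symbol with tag $t^*$.
\end{lemma}

\begin{proof}
Every message carries the field $\ell$ of a published record, so $g\le t^*$ at all times. If $t^*=t_0$, the initial symbol is never discarded. Otherwise, take a lane $j$ in which $\ell$ reaches $t^*$, and let $e+1$ be the first epoch at which it does. Then $t^*$ was committed as the candidate of epoch $e$. The proposer sent all $N$ symbols for lane $j$ and epoch $e$ before proposing, so every correct server receives its symbol.

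From that delivery on, the server keeps this symbol as long as it has received no message of lane $j$ with a higher epoch. Every such message has $\ell=t^*$. Once the server has received one, whether before or after the symbol, $g=t^*$ holds forever. The server then always keeps a symbol with tag $t^*$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\emph{Atomicity.} Serialize a write with tag $t$ at the moment when $G$ first becomes at least $t$, ordering ties by tag. Omit the write if there is no such moment; it then never returns. This moment comes after the first snapshot of the write and before its response. Writes are thus serialized in the order of their tags. The value of $G$ is always the tag of the last serialized write, or $t_0$ if there is none.

Consider a read that returns $\val(t)$. The snapshots that reported $g^-$ and $g^+$ were taken during the read. If $t=g^-$, serialize the read at the snapshot that reported $g^-$. Otherwise the write with tag $t$ is serialized between the two snapshots, and we serialize the read immediately after it. In both cases the read returns the value of the last preceding write, or the initial value if there is none.

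\emph{Termination of writes.} Suppose that, in a legal execution, a write with tag $t_q$ at a correct writer $q$ never returns. Then $G<t_q$ forever, so $G$ has a final value. No write that starts after $G$ reaches this value can return, so there are finitely many writes. Some position $j$ of the leader vectors stabilizes on a correct member. By Lemma \ref{lem:epochs}, lane $j$ has a final epoch $e$. The writer $q$ proposes epoch $e+1$ in this lane, which contradicts Lemma \ref{lem:lanes}(b).

\emph{Termination of reads.} Consider a read at a correct reader in a fair execution. If $G$ has a final value $t^*$, then by Lemma \ref{lem:available} all correct servers eventually report $t^*$ together with a symbol of that tag. There are at least $N-f$ of them, so the read returns. Otherwise $G$ is unbounded, and some writer invokes infinitely many writes. This writer is correct, and its stream eventually brings the reader a pair $(t,\val(t))$ with $t\ge g^-$. Eventually $g^+\ge t$, and the read returns.

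\emph{Storage.} A server holds at most $k+1$ symbols, since it discards the others in the delivery step itself. With at most $T$ writes, the integer part of every tag is at most $T$. By Lemma \ref{lem:epochs}, every record has $O(\log B+\log T)$ bits. By Lemmas \ref{lem:leaders}, \ref{lem:streams} and \ref{lem:memory}, the same bound holds for all of the server's state other than the symbols. \qed

\section{The Storage Hierarchy}
\label{sec:hierarchy}

\subsection{Statement of Theorem \ref{thm:equiv}}

In this section $T=T(B)$ is any function with $T\ge W+1$ and $\log T=o(B)$.

\begin{theorem}
\label{thm:equiv}
Let $k\ge1$ and $N-f>2(k+1)^2$. For every eventual failure detector $\cD$, the following are equivalent.
\begin{enumerate}[(a)]
\item There are atomic emulations $A_B$ using $\cD$, one for each $B\ge2$, with $\Max_T(A_B)\le\frac{k+1}{N-f}B+o(B)$.
\item $\cD$ solves $k$-set agreement.
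\item $\cD$ implements $\vO_k$.
\end{enumerate}
The same holds with weak regularity in place of atomicity.
\end{theorem}

To describe purely asynchronous systems, let $0\le t<W$ and let $\cD_t$ be the following detector. It has a single answer, and $\cD_t(C)\neq\emptyset$ exactly when $C$ contains at least $W-t$ writers or no writer. Operations must thus terminate if at most $t$ writers fail, and reads must also terminate if all writers fail. The case $t=W-1$ is the liveness condition of \cite{CWL}.

\begin{corollary}
\label{cor:async}
We have $\kappa(\cD_t)=\min(t,f)+1$. In particular, let $\nu^*=\min(W,f+1)$. With no detector and any number of writer failures, the least $\Max_T$ of an atomic emulation lies between
$$\frac{\nu^*+1}{N-f+2\nu^*}B-O(1)\qquad\text{and}\qquad\frac{\nu^*+1}{N-f}B+o(B).$$
The least $\Tot_T$ lies between $\frac13(\nu^*+1)B-O(1)$ and $2(\nu^*+1)B+o(B)$.
\end{corollary}

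\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Lemma \ref{lem:leaders} shows that (b) and (c) are equivalent, and Theorem \ref{thm:upper} shows that (b) implies (a). Assume (a), with weak regularity only. The left side of (\ref{eq:small}) is at most
$$(N-f+2k+2)\,\frac{k+1}{N-f}B+o(B)=\Big(k+1+\frac{2(k+1)^2}{N-f}\Big)B+o(B).$$
The right side is $(k+2)B-O(1)$. Since $N-f>2(k+1)^2$, inequality (\ref{eq:small}) holds for large $B$, and Theorem \ref{thm:lower} gives (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:async}]
In a legal execution with a correct writer, any fixed list of $t+1$ writers or of $f+1$ servers contains a correct member. By Lemma \ref{lem:leaders}, $\kappa(\cD_t)\le\min(t,f)+1$.

Suppose that $\cD_t$ implements $\vO_k$ with $1\le k\le\min(t,f)$. We build an execution in rounds, maintaining a vector $u\in\Pi^k$ that is initially arbitrary. In each round we choose, among the members absent from $u$, the one least recently chosen. We deliver its messages, let it take one local step, and replace $u$ by its vector.

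Members that are chosen finitely often fail after their last step. Eventually they have priority over all others, so each of them appears in $u$ in all but finitely many rounds. Hence at most $k$ members fail. The execution is legal and has a correct writer. So some correct member eventually appears in $u$ forever. It is never chosen again, a contradiction.

This proves the formula for $\kappa(\cD_t)$. The bounds follow from Corollary \ref{cor:lower} and Theorem \ref{thm:upper} with $t=W-1$, since $N<2(N-f)$.
\end{proof}

\section{Concluding Remarks}

For deterministic emulations with an eventual failure detector, the optimal cost per server is $\kappa+1$ versions, up to a factor of $1+\frac{2\kappa}{N-f}$. One version holds the current value, and the other $\kappa$ hold the candidates among which the system cannot choose. Several questions remain.
\begin{itemize}
\item The denominators $N-f$ and $N-f+2\kappa$ differ. When $N-f\le2(k+1)^2$, our bounds are within a constant factor but do not separate level $k$ from level $k+1$.
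\item Our algorithm stores $O(\log T)$ bits of counters. We do not know whether the same leading term is possible with finitely many states over unboundedly many writes.
\item A write may go through order $WB$ epochs, and clients use unbounded memory. The cost of fast emulations, or of emulations with small clients, may be higher.
\item Our lower bound does not cover randomized algorithms, or detectors with guarantees that hold from the start of an execution.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AADGMS} Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, and N. Shavit. Atomic snapshots of shared memory. \emph{J. ACM}, 40(4), 1993.

\bibitem{ACDV} E. Androulaki, C. Cachin, D. Dobre, and M. Vukoli\'c. Erasure-coded Byzantine storage with separate metadata. In \emph{OPODIS}, 2014.

\bibitem{ABD} H. Attiya, A. Bar-Noy, and D. Dolev. Sharing memory robustly in message-passing systems. \emph{J. ACM}, 42(1), 1995.

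\bibitem{BKS} A. Berger, I. Keidar, and A. Spiegelman. Integrated bounds for disintegrated storage. In \emph{DISC}, 2018. arXiv:1805.06265.

\bibitem{BG} E. Borowsky and E. Gafni. Generalized FLP impossibility result for $t$-resilient asynchronous computations. In \emph{STOC}, 1993.

\bibitem{BGLR} E. Borowsky, E. Gafni, N. Lynch, and S. Rajsbaum. The BG distributed simulation algorithm. \emph{Distributed Computing}, 14(3), 2001.

\bibitem{BRS} Z. Bouzid, M. Raynal, and P. Sutra. Anonymous obstruction-free $(n,k)$-set agreement with $n-k+1$ atomic read/write registers. arXiv:1507.00474, 2015.

\bibitem{CLMM} V. R. Cadambe, N. Lynch, M. M\'edard, and P. Musial. A coded shared atomic memory algorithm for message passing architectures. \emph{Distributed Computing}, 30(1), 2017. arXiv:1407.4167.

\bibitem{CWL} V. R. Cadambe, Z. Wang, and N. Lynch. Information-theoretic lower bounds on the storage cost of shared memory emulation. In \emph{PODC}, 2016. arXiv:1605.06844.

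\bibitem{CHT} T. D. Chandra, V. Hadzilacos, and S. Toueg. The weakest failure detector for solving consensus. \emph{J. ACM}, 43(4), 1996.

\bibitem{CT} T. D. Chandra and S. Toueg. Unreliable failure detectors for reliable distributed systems. \emph{J. ACM}, 43(2), 1996.

\bibitem{Chaudhuri} S. Chaudhuri. More choices allow more faults: Set consensus problems in totally asynchronous systems. \emph{Information and Computation}, 105(1), 1993.

\bibitem{Giza} Y. L. Chen, S. Mu, J. Li, C. Huang, J. Li, A. Ogus, and D. Phillips. Giza: Erasure coding objects across global data centers. In \emph{USENIX ATC}, 2017.

\bibitem{DFGK} C. Delporte-Gallet, H. Fauconnier, E. Gafni, and P. Kuznetsov. Wait-freedom with advice. In \emph{PODC}, 2012. arXiv:1109.3056.

\bibitem{DGL} P. Dutta, R. Guerraoui, and R. R. Levy. Optimistic erasure-coded distributed storage. In \emph{DISC}, 2008.

\bibitem{FL} R. Fan and N. Lynch. Efficient replication of large data objects. In \emph{DISC}, 2003.

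\bibitem{FastEC} Fast Paxos meets erasure-codes and elastic quorums. arXiv:2612.12481, 2026.

\bibitem{FLP} M. J. Fischer, N. A. Lynch, and M. S. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM}, 32(2), 1985.

\bibitem{GG} E. Gafni and R. Guerraoui. Generalized universality. In \emph{CONCUR}, 2011.

\bibitem{GK} E. Gafni and P. Kuznetsov. On set consensus numbers. \emph{Distributed Computing}, 24, 2011.

\bibitem{HS} M. Herlihy and N. Shavit. The topological structure of asynchronous computability. \emph{J. ACM}, 46(6), 1999.

\bibitem{HW} M. Herlihy and J. M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM TOPLAS}, 12(3), 1990.

\bibitem{LTV} M. Li, J. Tromp, and P. M. B. Vit\'anyi. How to share concurrent wait-free variables. \emph{J. ACM}, 43(4), 1996.

\bibitem{RSPaxos} S. Mu, K. Chen, Y. Wu, and W. Zheng. When Paxos meets erasure code: Reduce network and storage cost in state machine replication. In \emph{HPDC}, 2014.

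\bibitem{SZ} M. Saks and F. Zaharoglou. Wait-free $k$-set agreement is impossible: The topology of public knowledge. \emph{SIAM J. Computing}, 29(5), 2000.

\bibitem{SWPL} C. Shao, J. L. Welch, E. Pierce, and H. Lee. Multiwriter consistency conditions for shared memory registers. \emph{SIAM J. Computing}, 40(1), 2011.

\bibitem{SCCK} A. Spiegelman, Y. Cassuto, G. Chockler, and I. Keidar. Space bounds for reliable storage: Fundamental limits of coding. In \emph{PODC}, 2016. arXiv:1507.05169.

\bibitem{WC} Z. Wang and V. R. Cadambe. Multi-version coding: An information theoretic perspective of consistent distributed storage. arXiv:1506.00684, 2015.

\bibitem{WY} Y. Wei and Y. Yavari. Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167, 2026.

\bibitem{Zielinski07} P. Zieli\'nski. Automatic classification of eventual failure detectors. In \emph{DISC}, 2007.

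\bibitem{Zielinski} P. Zieli\'nski. Anti-$\Omega$: The weakest failure detector for set agreement. \emph{Distributed Computing}, 22, 2010.

\bibitem{ZMBGW} M. Zorgui, R. Mateescu, F. Blagojevic, C. Guyot, and Z. Wang. Storage-efficient shared memory emulation. arXiv:1803.01098, 2018.

\end{thebibliography}

\appendix

\section{Discussion on the Model}
\label{app:model}

\textbf{Readers that join late.} The proofs of \cite{CWL} start a read with empty channels, and our rule on joining makes this explicit. Some such rule is needed. If all readers were reachable from the start, servers could forward each value bit by bit into the readers' channels and keep only its tag. The channels would then hold the data at no cost.

\textbf{Eventual detectors.} Some restriction on the detector is also needed. A detector that names the correct writers from the start lets one of them hold the value, and no write has to terminate if there is none. Servers would then only relay messages, and Corollary \ref{cor:lower} would be false. Under Definition \ref{def:detector}, all writers may still fail after any finite execution, so the value must be at the servers.

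\textbf{Messages from failed nodes.} Suppose that a message may be lost when its sender fails. This only adds executions, so Theorem \ref{thm:lower} still applies, with $\kappa$ defined as before. The algorithm relies on messages from failed nodes only in Lemma \ref{lem:available}. To remove this reliance, let the writer wait in step 3(a) until $N-f$ servers acknowledge their symbols. The proof of that lemma then applies to at least $N-2f$ correct servers. A code of dimension $N-2f$ gives a cost of $\frac{k+1}{N-2f}B+O(\log B+\log T)$ bits per server.

\section{Set Agreement and Leader Vectors}
\label{app:leaders}

\begin{proof}[Proof of Lemma \ref{lem:leaders}]
The proof uses Lemmas \ref{lem:simulation}, \ref{lem:extract}, \ref{lem:memory} and \ref{lem:lanes}, none of which depends on Lemma \ref{lem:leaders}.

Let $A$ solve $k$-set agreement with $\cD$. Apply the simulation of Section \ref{sec:simulation} with $\alpha_0$ empty and $x_i=i$. Suppose that a script $\tau$ is decisive. Let each simulator run to the end of $\tau$ and take a snapshot. The memory is then done, and the simulator outputs the decision of the least writer that has decided. All outputs are decisions of one execution of $A$, so at most $k$ are distinct. Each is the name of a simulator that made a proposal. This contradicts Fact \ref{fact:set} with $m=k+1$. So no script is decisive, and Lemma \ref{lem:extract} implements $\vO_k$ with $O(1)$ bits per server.

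Conversely, given $\vO_k$, run the $k$ lanes of Section \ref{sec:lanes}. An invoked writer proposes its input as a record of epoch $1$ in every lane. It takes snapshots until it sees a published record of epoch $1$, and decides the input in that record. By Lemma \ref{lem:lanes}(a), the decisions are inputs and at most $k$ are distinct. By Lemma \ref{lem:lanes}(b), every correct writer that is invoked decides in every legal execution.
\end{proof}

\end{document}
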